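\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tOO}{\widetilde{\mathcal{O}}}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gift}{\mathrm{gift}}
\newcommand{\loan}{\mathrm{loan}}
\newcommand{\debt}{\mathrm{debt}}
\newcommand{\Loan}{\texttt{Loan-WIX}}
\newcommand{\Local}{\texttt{Local-WIX}}

\title{The regret frontier of online learning\\ with noisy side observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial online learning with noisy side observations described by a sequence of weighted directed graphs. Koc\'ak, Neu and Valko bound the regret against every arm by the same quantity, of order $\sqrt{\sum_t\alpha^*_t}$, where $\alpha^*_t$ is the effective independence number of the graph in round $t$. We give a parameter-free algorithm whose regret against arm $i$ is of order $\sqrt{\sum_t\alpha^*_{t,i}}$, for all $i$ at once. The \emph{local} number $\alpha^*_{t,i}$ is at most $2\alpha^*_t$, and it can equal one when $\alpha^*_t$ is linear in the number of arms. We also determine all possible trade-offs between arms. For every graph sequence and every horizon $T$, we characterize up to logarithmic factors the achievable vectors of regret bounds whose entries are at least $\sqrt T$. This extends Lattimore's Pareto frontier from bandit feedback to arbitrary noisy and time-varying side observations.
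\end{abstract}

\section{Introduction}

In online learning, a learner picks one of $N$ arms in each of $T$ rounds and tries to lose little more than any fixed arm. How well it can do depends on the feedback. \citet{mannor2011} described feedback by a graph, in which playing an arm reveals the losses of its neighbors. \citet{kocak2016} allowed these side observations to be noisy, with a quality given by the weight of the arc. Their main theorem states that the parameter-free algorithm \texttt{Exp3-WIX} has regret
\begin{equation}\label{eq:knv}
\tOO\Bigl((1+R)\sqrt{N+\textstyle\sum_{t}\alpha^*_t}\Bigr),
\end{equation}
where $R$ bounds the noise and $\alpha^*_t$ is the effective independence number of the graph in round $t$.

This bound treats all arms alike, although the feedback does not. Take the solar panel in their motivating example. In some orientations the sensors cover most of the sky, while in others they are shaded and report little. The shaded orientations make $\alpha^*_t$ large. One would still hope for a small regret against an orientation with a clear view, and one would like to know what this costs against the others.

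A natural attempt is to give each arm its own learning rate. Two difficulties arise. First, a large learning rate for one arm creates variance that enters the regret against every other arm. Second, when the graphs change, the environment can move the learner's probability to whichever arms are poorly observed at the moment. We address both by paying each arm a bonus for the information it provides. Part of the bonus is a \emph{gift}, which lowers the regret against informative arms. The rest is a \emph{loan}, which the learner collects if the probability of the arm later rises.

We obtain two results. The first (Theorem~\ref{thm:local}) strengthens \eqref{eq:knv} in the same protocol and again without parameters. Against arm $i$, the number $\alpha^*_t$ is replaced by a \emph{local effective independence number}, which involves only the arms that $i$ observes poorly. The gain can be a factor of order $\sqrt N$ for individual arms, and a power of $N$ for the worst arm. The second (Theorems~\ref{thm:upper} and~\ref{thm:lower}) answers the general question: given budgets $B_1,\dots,B_N\ge\sqrt T$, can a learner keep its regret against each arm $i$ below $B_i$? We give a condition that is necessary and sufficient up to logarithmic factors, for every sequence of weighted graphs. The matching algorithm looks at the current graph before acting, and does not need even this when $T\ge N^4$.

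The closest work on such trade-offs is that of \citet{lattimore2015}. For bandits, he showed that the achievable budgets are described, up to logarithmic factors, by $B_i\ge\min\{T,\sum_{j\ne i}T/B_j\}$. The full-information case was studied by \citet{evendar2008} and \citet{koolen2013}. We know of no earlier characterization for general feedback graphs, even fixed and noiseless ones. For the worst arm, \citet{kocak2023} determined the minimax regret of each fixed binary graph at every horizon, up to logarithmic factors. \citet{eldowa2023} sharpened the logarithms in bounds based on the sum of independence numbers, and \citet{zhang2026} obtained first-order bounds for fixed binary graphs. Lower bounds were given by \citet{wu2015} for fixed Gaussian side observations, and by \citet{rangi2019} for changing binary graphs with switching costs.

Several of our ingredients are borrowed. The loss estimates adapt those of \citet{kocak2016}, which use the implicit exploration of \citet{kocak2014}. The regularizer combines the Tsallis entropy, as tuned by \citet{zimmert2019}, with the multi-scale weighting of \citet{bubeck2019}. Correction terms and copies of arms with different learning rates appear in \citet{chen2021}, and negative regret terms in \citet{agarwal2017}. The update is a composite mirror step \citep{duchi2010}, and the explicit exploration is in the spirit of \citet{lattimore2020}. The repayment rule was suggested by one-way trading \citep{elyaniv2001} and by pathwise proofs of Doob's inequalities \citep{acciaio2013}.

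\section{Background}

We use the model of \citet{kocak2016}, with $N\ge2$ arms. In round $t$ the environment, which may use the whole past, chooses losses $\ell_t\in[0,1]^N$ and a graph $G_t$. The arc $k\to j$ has weight $s_{t,kj}\in[0,1]$, and $s_{t,jj}=1$. The learner plays an arm $I_t$ and receives, for every $j$,
\[
c_{t,j}=s_{t,I_tj}\,\ell_{t,j}+(1-s_{t,I_tj})\,\xi_{t,j}.
\]
The noise terms are fresh independent zero-mean variables with $|\xi_{t,j}|\le R$, and $R$ is known. In the original protocol, which we call \emph{uninformed}, $G_t$ is shown after $I_t$ is chosen. In the \emph{informed} protocol it is shown just before. The regret against arm $i$ is
\[
R_{T,i}=\E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,i}),
\]
and \eqref{eq:knv} is a bound on $\max_iR_{T,i}$.

It is convenient to absorb $R$ into the weights. Define
\[
w_{t,kj}=\Bigl(\frac{s_{t,kj}}{s_{t,kj}+R(1-s_{t,kj})}\Bigr)^2,
\qquad o_{t,j}=\frac{w_{t,I_tj}}{s_{t,I_tj}}\,c_{t,j},
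\]
each taken to be zero when the corresponding weight $s$ is zero. Then $w_{t,jj}=1$ and $s_{t,kj}^2/(1+R)^2\le w_{t,kj}\le1$. Let $\E_t$ denote expectation given the past, $\ell_t$ and $G_t$. Our upper bounds use the feedback only through
\begin{equation}\label{eq:signal}
\E_t[o_{t,j}\mid I_t]=w_{t,I_tj}\,\ell_{t,j},\qquad o_{t,j}^2\le w_{t,I_tj}.
\end{equation}

A vector $B$ is \emph{achievable} on $G_1,\dots,G_T$ if some learner that is given these graphs in advance has $R_{T,i}\le B_i$ for all $i$, all deterministic loss sequences and all admissible noise distributions. At most one entry of an achievable vector is below $\sqrt T/4$. Indeed, if all losses are fair coin flips, the learner loses $T/2$ on average, while the better of any two arms loses at most $T/2-\sqrt T/4$ by Khintchine's inequality. Our characterization covers the vectors whose entries are all at least $\sqrt T$.

Throughout, $H_N=\sum_{m\le N}1/m$ and $\OO(\cdot)$ hides only absolute constants.

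\section{Algorithms and main results}

For a weighted graph $G$, let $G(\varepsilon)$ keep the arcs of weight at least $\varepsilon$. Let $\alpha(\varepsilon)$ be its independence number, that is, the size of a largest set with no arc between distinct members. The effective independence number is $\alpha^*=\min_\varepsilon\alpha(\varepsilon)/\varepsilon^2$. We localize it as follows.

\begin{definition}
Let $\alpha_i(\varepsilon)$ be the independence number of the subgraph of $G(\varepsilon)$ induced by $\{j:s_{ij}<\varepsilon\}$, or zero if this set is empty. The \emph{local effective independence number} of arm $i$ is
\[
\alpha^*_i=\min_{\varepsilon\in(0,1]}\frac{1+\alpha_i(\varepsilon)}{\varepsilon^2}.
\]
We write $\alpha^*_{t,i}$ for its value in $G_t$.
\end{definition}

The exact trade-offs depend on the sequence as a whole. A \emph{chain} is a sequence of sets of arms $A_1\supseteq\dots\supseteq A_T$ with $A_1\neq\emptyset$. Given budgets $B\in[1,\infty)^N$, an arm $i$ and a chain, we write
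\begin{equation}\label{eq:notation}
n=|A_1|,\qquad x=B_i,\qquad y=\max_{j\in A_1}B_j,\qquad d_{t,j}=\sum_{k\in A_t}w_{t,kj}.
\end{equation}

\begin{definition}
The \emph{load} of $B$ is the following maximum over arms and chains:
\[
\Gamma(B)=\max_{i,\,(A_t)}\ \sum_{t=1}^T\sum_{j\in A_t}\frac1{ny^2w_{t,ij}+xy\,d_{t,j}}.
\]
An \emph{obstruction} to $B$ consists of an arm $i$, a chain, and gaps $\Delta_{t,j}\in[0,1]$ that vanish for $j\notin A_t$, such that, with prices $a_{t,k}=\frac xn\sum_jw_{t,kj}\Delta_{t,j}^2$,
\begin{gather}
\frac1{ny}\sum_{t,j}\Delta_{t,j}\ge1,\tag{O1}\\
\frac1x\sum_ta_{t,i}+\frac1{ny}\sum_t\sum_{k\in A_t}a_{t,k}\le1,\tag{O2}\\
a_{t,k}\le1\quad\text{for all $t$ and all $k\in[N]$}.\tag{O3}
\end{gather}
\end{definition}

An obstruction is a plan for the environment. One arm of the chain may secretly have its losses lowered by its gaps, and by (O1) the learner cannot afford to miss this. Every arm has its loss raised by a price proportional to the information it gives. By (O2) the prices do little harm to arm $i$, or to the arms of the chain while they remain in it. By (O3) the losses stay bounded.

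We first give an algorithm that takes budgets as input, and then one that needs no input.

\subsection{An algorithm for given budgets: \Loan}\label{sec:loan}

Let $B_0=\min_kB_k\ge1$. The algorithm first rounds each budget up to the form $2^mB_0$. In its description and analysis, $B$ denotes the rounded vector. Let $K$ be the number of distinct budgets, and set
\[
\lambda=2+\ln\frac{N\max_kB_k}{B_0},\qquad\beta=\frac1\lambda,\qquad
\Psi(p)=-\frac1{\beta(1-\beta)}\sum_kB_k\,p_k^{1-\beta}.
\]
Note that $K\le2\lambda$. Let $D$ be the Bregman divergence of $\Psi$. The numbers $\frac12,\frac14,\frac18,\dots$ are called \emph{levels}. Each arm $k$ has an account $\debt_k(\theta)$ for each level $\theta$.

\paragraph{Initialization.} Set $p_{1,k}=B_0/(NB_k)$ and add the leftover probability to one arm with budget $B_0$. Set $\debt_k(\theta)=7B_k$ if $\theta\ge p_{1,k}$, and $\debt_k(\theta)=0$ otherwise.

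\paragraph{Round $t$.}
\begin{enumerate}
\item Let $q_{t,j}$ be the level with $q_{t,j}<p_{t,j}\le2q_{t,j}$, and let $\gamma_{t,j}=q_{t,j}^\beta/B_j$. For $u\in[0,\infty)^N$ write $P_{t,j}(u)=\gamma_{t,j}+\sum_k(p_{t,k}+u_k)w_{t,kj}$.
\item In the uninformed protocol, set $u_t=0$. In the informed protocol, let $u_t\ge0$ minimize the convex function $\|u\|_1+\sum_jq_{t,j}\gamma_{t,j}/P_{t,j}(u)$.
\item Draw $I_t$ from $(p_t+u_t)/(1+\|u_t\|_1)$. With $P_{t,j}=P_{t,j}(u_t)$, compute
\[
\hl_{t,j}=\frac{(1+\|u_t\|_1)\,o_{t,j}}{P_{t,j}},\qquad
\sigma_{t,kj}=\frac{w_{t,kj}\,q_{t,j}\gamma_{t,j}}{P_{t,j}^2},\qquad
\gift_{t,k}=\min\Bigl\{5,\sum_j\sigma_{t,kj}\Bigr\}.
\]
\item For every pair $(k,j)$ with $B_k=B_j$ and $p_{t,k}\le q_{t,j}$, add $\sigma_{t,kj}$ to $\debt_k(q_{t,j})$. Let $\loan_{t,k}$ be the total added to the accounts of $k$, and let $m_t=\gift_t+\loan_t$.
\item Let $p_{t+1}$ be the probability vector that minimizes
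\[
\ip{\hl_t-m_t}{p}+\sum_{k,\theta}\debt_k(\theta)\,(p_k-\theta)_++44\,D(p,p_t).
\]
\item Subtract $\varphi_k(\theta)\,\debt_k(\theta)$ from each account, with $\varphi$ as defined next.
\end{enumerate}
The slope of $\Psi$ is infinite at zero, so $p_{t+1}$ is positive. By first-order optimality there are $\nu\in\mathbb R$ and $\varphi_k(\theta)\in[0,1]$ such that, for every $k$,
\begin{equation}\label{eq:kkt}
\hl_{t,k}-m_{t,k}+\rho_{t,k}+44\bigl(\partial_k\Psi(p_{t+1})-\partial_k\Psi(p_t)\bigr)=\nu,
\qquad\rho_{t,k}=\sum_\theta\varphi_k(\theta)\,\debt_k(\theta).
\end{equation}
Here $\varphi_k(\theta)=1$ if $p_{t+1,k}>\theta$, and $\varphi_k(\theta)=0$ if $p_{t+1,k}<\theta$. Thus $\rho_{t,k}$ is the amount that arm $k$ repays, and an arm rises above a level only by clearing its debt at that level.

Step~5 is a separable convex problem with one linear constraint, so it reduces to a search for the scalar $\nu$. The number of nonzero accounts is $\OO(N\lambda+N^2t)$. As usual for mirror descent, we treat the convex problems as solved exactly.

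\begin{theorem}\label{thm:upper}
Run \Loan{} with input $B\in[1,\infty)^N$. In the uninformed protocol, assume that $\Gamma(B)\le1$ almost surely. In the informed protocol, assume that almost surely there is no obstruction to $B$. Then
\[
R_{T,i}\le700\,K\lambda\,B_i\qquad\text{for every arm }i.
\]
\end{theorem}

The conditions are also necessary, even for a learner that knows all the graphs in advance.

\begin{theorem}\label{thm:lower}
Fix any $G_1,\dots,G_T$ and $R\ge0$. If $B$ is achievable and $\min_iB_i\ge\sqrt T$, then there is no obstruction to $100H_NB$. If also $T\ge N^4$, then $\Gamma(100H_NB)<1$.
\end{theorem}

The learner only has to specify the ratios between the budgets, since doubling finds their scale.

\begin{corollary}\label{cor:frontier}
For every $b\in[1,\infty)^N$ with $\min_ib_i=1$ there is an informed learner, depending only on $b$ and $R$, with the following property. For every $T$, every sequence $G_1,\dots,G_T$ and every $r\ge\sqrt T$ such that $rb$ is achievable on this sequence,
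\[
R_{T,i}=\OO(K\lambda\log N)\cdot rb_i\qquad\text{for every arm }i,
\]
where $K$ and $\lambda$ are computed from $b$. An uninformed learner does the same for all $T\ge N^4$.
\end{corollary}

With $b=(1,\dots,1)$, this learner is within a factor $\OO(\log^2N)$ of the minimax regret of each individual graph sequence.

\subsection{An adaptive algorithm: \Local}

The adaptive algorithm runs \Loan{} on several copies of each arm, and discards a copy when its budget proves too small. Let $L=3(1+\log_2N)$. Epoch $\kappa=1,2,\dots$ lasts $N^{\kappa+1}$ rounds and uses a fresh run of uninformed \Loan. Each arm $k$ has one copy $(k,z)$, with budget $\sqrt{2Lz}$, for each \emph{allowance}
\[
z\in\bigl\{4^mN^\kappa:\ m=0,1,\dots,\lceil\log_2N\rceil\bigr\}.
\]
Copies inherit the losses, weights and feedback of their arms.

In round $t$, partition the remaining copies into groups with the same budget and the same level $q_{t,j}$. The members of a group are copies of distinct arms, so we view a group $J$ as a subset of $[N]$. After seeing $G_t$, compute
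\[
v_{t,k}=\max_{\text{groups }J}\ \sum_{j\in J}\frac1{|J|\,w_{t,kj}+\sum_{l\in J}w_{t,lj}}\ \le N.
\]
Before Step~5, discard every copy $(k,z)$ for which the sum of $v_{s,k}$ over the epoch so far exceeds $z$. Step~5, equation \eqref{eq:kkt} and the later rounds involve only the remaining copies. No independence number is ever computed.

\begin{theorem}\label{thm:local}
In the uninformed protocol, \Local{} satisfies
\[
R_{T,i}=\OO\Biggl((1+R)\,(\log N)^3\sqrt{N+\sum_{t=1}^T\alpha^*_{t,i}}\ \Biggr)
\]
for every $T$ and every arm $i$. If the graphs are random or chosen adaptively, the sum is to be replaced by any constant that bounds it almost surely. The learner does not need to know this constant.
\end{theorem}

\section{The local number and the frontier}

Since $1+\alpha_i(\varepsilon)\le2\alpha(\varepsilon)$, we have $\alpha_i^*\le2\alpha^*$. Theorem~\ref{thm:local} therefore implies \eqref{eq:knv}, with a logarithmic factor that is larger in $N$ but free of $T$. In an undirected binary graph, $\alpha^*_i$ is the size of a largest independent set that contains $i$.

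The improvement can be large on a fixed graph. Suppose that arm $k$ observes all other arms with a weight $\varsigma_k$, and that $\varsigma_k=0$ for half of the arms. Then $\alpha^*\ge N/2$, so \eqref{eq:knv} is no better than the bandit rate. In contrast, $\alpha^*_i\le1/\varsigma_i^2$. For constant $R$ and $T\ge N$, \Local{} has regret $\tOO(\sqrt T\min\{1/\varsigma_i,\sqrt N\})$ against each arm $i$.

When the graphs change, even the worst arm can benefit. Split $N=m^2$ arms into $m$ blocks of size $m$. In each round, let one block be an independent set and let all other pairs observe each other perfectly. Use each block for $T/m$ rounds. Then $\sum_t\alpha^*_t=\sqrt N\,T$, whereas $\sum_t\alpha^*_{t,i}\le2T$ for every $i$.

We next record how loads and obstructions are related. The three statements below are proved in Appendix~\ref{app:props}.

\begin{proposition}\label{prop:basic}
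(a) Each of the properties ``$\Gamma(B)\le1$'' and ``there is no obstruction to $B$'' is preserved when budgets are increased, and when the graph sequence is restricted to an interval of rounds.
(b) If $\min_iB_i\ge N^2$, then there is an obstruction to $B$ if and only if $\Gamma(B)\ge1$.
\end{proposition}

For the graphs of \citet{mannor2011}, the load has a simple form.

\begin{proposition}\label{prop:fixed}
Let all $G_t$ equal one undirected binary graph. Let $\Phi(B)$ be the maximum of $\sum_{j\in S}T/(B_iB_j)$ over independent sets $S$ and arms $i\in S$. Then $\Gamma(B)/2\le\Phi(B)\le(2+H_N)\Gamma(B)$.
\end{proposition}

Hence, for $T\ge N^4$ and up to logarithmic factors, budgets of at least $\sqrt T$ are achievable exactly when
\[
B_i\ \ge\ \sum_{j\in S}\frac T{B_j}\qquad\text{for every independent set $S$ and every $i\in S$}.
\]
For the graph without edges, this recovers the frontier of \citet{lattimore2015}.

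Finally, the exponent in the condition $T\ge N^4$ cannot be lowered.

\begin{proposition}\label{prop:four}
Let $T\ge N^{4/3}$. There is a family of binary graph sequences on each of which informed \Loan{} has regret $\OO(\sqrt T\log N)$, while every uninformed learner has regret $\Omega\bigl((N^4/T)^{1/8}\sqrt T\bigr)$ on some member of the family.
\end{proposition}

\section{Analysis}

This section proves the upper bounds from two lemmas, whose proofs are in Appendices~\ref{app:regret} and~\ref{app:deficit}. Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}. Both lemmas allow arms to be discarded, as in \Local. Define
\[
\Delta_{t,j}=\frac{\gamma_{t,j}}{P_{t,j}}\in(0,1],\qquad X_t=\sum_jq_{t,j}\Delta_{t,j}\le1.
\]
The quantity $X_t$ controls both the bias and the variance of the estimates. The \emph{deficit} against arm $i$ after $\tau$ rounds is
\[
Z_{\tau,i}=\sum_{t\le\tau}\Bigl(3X_t+\|u_t\|_1+\ip{p_t}{m_t}-\ip{p_{t+1}}{\rho_t}-\gift_{t,i}\Bigr).
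\]
The learner can compute it.

\begin{lemma}\label{lem:regret}
The deficit increases by at most $5$ per round. For every stopping time $\tau\le T$ and every arm $i$ that is almost surely never discarded,
\[
\E\sum_{t\le\tau}(\ell_{t,I_t}-\ell_{t,i})\le320\,\lambda B_i+\E Z_{\tau,i}.
\]
\end{lemma}

It remains to bound the deficit. Fix $\tau$. For each budget value $y$ and level $\theta$, and for $t\le\tau$, put
\begin{equation}\label{eq:chain}
J_t=\{j:B_j=y,\ q_{t,j}=\theta\},\qquad
A_t=\{k:B_k=y,\ p_{s,k}>\theta\text{ for some }s\in[t,\tau]\}.
\end{equation}
Discarded arms have probability zero and no level, and we set $A_t=\emptyset$ for $t>\tau$. Then $J_t\subseteq A_t$. However the probabilities move, the sets $A_t$ decrease, and a loan made at level $\theta$ in round $t$ to a member of $A_t$ is repaid. This is how chains enter the upper bound. We use the notation \eqref{eq:notation} for these chains.

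\begin{lemma}\label{lem:deficit}
Let $i$ be an arm that has not been discarded by round $\tau$. Assume one of the following.
\begin{enumerate}
\item[(a)] For every $(y,\theta)$ with $A_1\ne\emptyset$, we have $\sum_{t\le\tau}\sum_{j\in J_t}(ny^2w_{t,ij}+xy\,d_{t,j})^{-1}\le1$.
\item[(b)] The protocol is informed, no arm is discarded, and there is no obstruction to $B$.
\end{enumerate}
Then $Z_{\tau,i}\le22K\lambda B_i$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Rounding at most doubles the budgets, and it preserves the assumptions by Proposition~\ref{prop:basic}(a). The inequality $\Gamma(B)\le1$ implies assumption (a) of Lemma~\ref{lem:deficit}. So in both protocols the two lemmas give $R_{T,i}\le350K\lambda B_i$ for the rounded budgets.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:frontier}]
Run \Loan{} with input $r'b$ for $r'=1,2,4,\dots$, starting the next run as soon as $Z_{t,i}>22K\lambda B_i$ for some $i$. By Theorem~\ref{thm:lower}, Proposition~\ref{prop:basic}(a) and Lemma~\ref{lem:deficit}, a run with $r'\ge100H_Nr$ is never stopped. So the values of $r'$ that can occur sum to at most $400H_Nr$. Every run ends with deficits at most $22K\lambda B_i+5$. By Lemma~\ref{lem:regret}, applied conditionally on the start of the run, it contributes $\OO(K\lambda r'b_i)$ to $R_{T,i}$.
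\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We first bound $v_{t,i}$. By Lemma~10 of \citet{alon2013}, a directed graph with at most $N$ nodes, independence number $\alpha$ and indegrees $d_j^-$ (without loops) satisfies $\sum_j1/(1+d_j^-)\le2\alpha\ln(1+N/\alpha)$. Fix a group $J$ and $\varepsilon\in(0,1]$. The arms $j\in J$ with $s_{t,ij}\ge\varepsilon$ contribute at most $(1+R)^2/\varepsilon^2$ to the sum in the definition of $v_{t,i}$. The other arms induce a subgraph of $G_t(\varepsilon)$ with independence number at most $\alpha_i(\varepsilon)$, so they contribute at most $2\alpha_i(\varepsilon)\ln(1+N)(1+R)^2/\varepsilon^2$. Hence
\[
\sum_{t\le T}v_{t,i}\le V:=2(1+R)^2\ln(1+N)\sum_{t\le T}\alpha^*_{t,i}.
\]
For random graphs we use the almost sure bound on the last sum, so that $V$ is deterministic. Note that $V\ge T$.

Now fix an epoch $\kappa$ and count rounds from its start. Let $z_\kappa$ be the smallest allowance that is at least $\min\{V,N^{\kappa+2}\}$. The copy $(i,z_\kappa)$ is never discarded. Let $x$ be its budget. Any copy $(k,z)$ that is present in round $t$ satisfies
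\begin{equation}\label{eq:alive}
\sum_{s\le t}v_{s,k}\le z+N\le2z=(\text{its budget})^2/L.
\end{equation}
We check assumption (a) of Lemma~\ref{lem:deficit} for the copy $(i,z_\kappa)$ and a pair $(y,\theta)$.

If $y\ge x$, each denominator is at least $x^2(|J_t|w_{t,ij}+\sum_{l\in J_t}w_{t,lj})$. The sum is then at most $x^{-2}\sum_tv_{t,i}\le1$.

If $y<x$, the sum is at most $y^{-2}\sum_t\sum_{j\in J_t}1/d_{t,j}$. Divide the rounds with $A_t\neq\emptyset$ into at most $1+\log_2N$ phases according to $\lfloor\log_2|A_t|\rfloor$. Let $A'$ be the last set of a phase. For $t$ in the phase we have $A'\subseteq A_t$ and $|J_t|\le2|A'|$, so
\[
\frac1{|A'|}\sum_{k\in A'}\Bigl(|J_t|w_{t,kj}+\sum_{l\in J_t}w_{t,lj}\Bigr)\le3d_{t,j}.
\]
Jensen's inequality gives $\sum_{j\in J_t}1/d_{t,j}\le\frac3{|A'|}\sum_{k\in A'}v_{t,k}$. Every member of $A'$ is present in the last round of the phase. By \eqref{eq:alive}, the phase therefore contributes at most $3/L$ to the sum, and all phases together contribute at most one.

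The two lemmas now bound the regret in the epoch by $350K\lambda\sqrt{2Lz_\kappa}$, where $K$, $\lambda$ and $L$ are $\OO(\log N)$. Every epoch that starts by round $T$ has $N^\kappa\le N+T$, so $z_\kappa\le4\min\{N+V,N^{\kappa+2}\}$. Use the first term of the minimum for the last two epochs, and the second for the earlier ones. This gives $\sum_\kappa\sqrt{z_\kappa}=\OO(\sqrt{N+V})$, and the theorem follows.
\end{proof}

\section{Conclusions and open problems}

With noisy side observations, the regret against an arm can be bounded in terms of the part of the graph that this arm observes poorly. More generally, obstructions describe which vectors of regret bounds above $\sqrt T$ can be achieved on a given graph sequence. Our upper and lower bounds differ by logarithmic factors, which we have not optimized. The characterization also leaves out the single budget that may lie below order $\sqrt T$. Finally, Proposition~\ref{prop:four} shows that uninformed learners face different trade-offs when $T$ is much smaller than $N^4$, and we have not determined them.

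\appendix

\section{Proof of Lemma~\ref{lem:regret}}\label{app:regret}

Sums in round $t$ run over the arms present in that round. We use $\lambda\ge2+\ln2$ and $\beta\le\frac12$.

\paragraph{Exploration and bonuses.} In the informed protocol, the function in Step~2 is at most one at $u=0$, so $\|u_t\|_1\le1$. Its $k$th partial derivative at $u_t$ is $1-\sum_j\sigma_{t,kj}$. Therefore, in this protocol,
\begin{equation}\label{eq:price}
\sum_j\sigma_{t,kj}\le1\quad\text{for all }k,\qquad\text{with equality if }u_{t,k}>0.
\end{equation}
In both protocols, $\sum_k(p_{t,k}+u_{t,k})\sigma_{t,kj}\le q_{t,j}\Delta_{t,j}$ by the definition of $P_{t,j}$. It follows that
\begin{equation}\label{eq:cost}
\|u_t\|_1+\ip{p_t}{\gift_t}\le X_t,\qquad\ip{p_t}{\loan_t}\le\sum_{k,j}p_{t,k}\sigma_{t,kj}\le X_t.
\end{equation}
So the deficit increases by at most $5X_t\le5$ per round. Moreover, $\sigma_{t,kj}\le q_{t,j}/\gamma_{t,j}=B_jq_{t,j}^{1-\beta}$ and $\sum_jq_{t,j}^{1-\beta}\le N^\beta\le e$. Loans pass only between arms with equal budgets, so $m_{t,k}\le5+eB_k\le8B_k$.

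\paragraph{Estimates.} By \eqref{eq:signal},
\[
\E_t\hl_{t,j}=(1-\Delta_{t,j})\ell_{t,j},\qquad\E_t\hl_{t,j}^{\,2}\le\frac2{P_{t,j}},\qquad
p_{t,j}^\beta|\hl_{t,j}|\le\frac{2p_{t,j}^\beta}{\gamma_{t,j}}\le3B_j.
\]
Since $\E_t\ell_{t,I_t}\le\ip{p_t}{\ell_t}+\|u_t\|_1$ and $p_{t,j}\le2q_{t,j}$, we get
\begin{equation}\label{eq:bias}
\E_t[\ell_{t,I_t}-\ell_{t,i}]\le\E_t\ip{\hl_t}{p_t-\mathbf e_i}+2X_t+\|u_t\|_1,
\end{equation}
where $\mathbf e_i$ is the $i$th unit vector.

\paragraph{The mirror step.} Put $g_t=\hl_t-m_t$ and $S_t=\ip{g_t}{p_t-p_{t+1}}-44D(p_{t+1},p_t)$. Equation \eqref{eq:kkt} and the three-point identity for Bregman divergences give
\[
\ip{g_t+\rho_t}{p_{t+1}-\mathbf e_i}=44\bigl(D(\mathbf e_i,p_t)-D(\mathbf e_i,p_{t+1})-D(p_{t+1},p_t)\bigr).
\]
This remains true if arms are discarded in round $t$. Such arms repay nothing and do not affect the left side, and they contribute equally to $D(\mathbf e_i,p_t)$ and $D(p_{t+1},p_t)$. Rearranging,
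\begin{equation}\label{eq:step}
\ip{\hl_t}{p_t-\mathbf e_i}=44\bigl(D(\mathbf e_i,p_t)-D(\mathbf e_i,p_{t+1})\bigr)+S_t+\ip{p_t}{m_t}-\ip{p_{t+1}}{\rho_t}+\rho_{t,i}-m_{t,i}.
\end{equation}

To bound $S_t$, let $D_0$ be the Bregman divergence of $z\mapsto-z^{1-\beta}/(\beta(1-\beta))$. For $p>0$ let $F(h)=\sup_{z\ge0}\{h(p-z)-D_0(z,p)\}$. If $|h|p^\beta\le\frac13$, the supremum is attained at $z=p(1+\beta hp^\beta)^{-1/\beta}$, and Bernoulli's inequality gives
\[
F''(h)=p^{1+\beta}(1+\beta hp^\beta)^{-1-1/\beta}\le2p^{1+\beta}.
\]
As $F(0)=F'(0)=0$, we have $F(h)\le p^{1+\beta}h^2$ in this range. We apply this with $h=g_{t,k}/(44B_k)$, which is allowed because $p_{t,k}^\beta|g_{t,k}|\le11B_k$. Using $p_{t,k}^{1+\beta}\le2^{3/2}q_{t,k}^{1+\beta}$ and \eqref{eq:cost},
\[
\E_tS_t\le\sum_k\frac{p_{t,k}^{1+\beta}}{44B_k}\bigl(2\,\E_t\hl_{t,k}^{\,2}+2m_{t,k}^2\bigr)
\le\frac{12X_t+16\ip{p_t}{m_t}}{44}\le X_t.
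\]

\paragraph{Summation.} The initialization gives $p_{1,k}^{-\beta}\le e$ and $\sum_kB_kp_{1,k}\le2B_0$. Hence
\[
D(\mathbf e_i,p_1)=\Psi(\mathbf e_i)+\lambda B_ip_{1,i}^{-\beta}+\frac1{1-\beta}\sum_kB_kp_{1,k}^{1-\beta}\le e\lambda B_i+4eB_0\le7\lambda B_i.
\]
Accounts are never negative. So $\sum_{t\le\tau}(\rho_{t,i}-\loan_{t,i})$ is at most the initial debt of $i$, which is at most $7B_i\log_2(1/p_{1,i})\le11\lambda B_i$. Now insert \eqref{eq:step} into \eqref{eq:bias}, sum over $t\le\tau$, and take expectations. The event $\{t\le\tau\}$ is determined before round $t$, and $44\cdot7+11\le320$. This proves the lemma.

All these expectations exist. Some remaining arm has $p_{t+1,k}\ge p_{t,k}$, so $\nu\ge-\|g_t+\rho_t\|_\infty$ in \eqref{eq:kkt}. Induction on $t$ then bounds the probabilities of the remaining arms below by positive deterministic constants, and so every term above is bounded.\qed

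\section{Proof of Lemma~\ref{lem:deficit}}\label{app:deficit}

\paragraph{Repayments.} Fix $(y,\theta)$, with the sets \eqref{eq:chain}, and let $k\in A_1$. Let $s\le\tau$ be the last round with $p_{s,k}>\theta$, so that $k\in A_t$ exactly when $t\le s$. The account $\debt_k(\theta)$ is empty at the start of round $s$ and receives nothing in that round. So its initial balance and all loans of rounds $t\le s$ have been repaid. Each unit was repaid in a round $t'$ with $p_{t'+1,k}\ge\theta$.

The initial balance is $7B_k$ except at levels $\theta<p_{1,k}$, and $\sum_k\sum_{\theta<p_{1,k}}7B_k\theta\le28B_0$. Therefore
\[
\sum_{t\le\tau}\ip{p_{t+1}}{\rho_t}\ge-28B_0+\sum_{(y,\theta)}\theta\Bigl(7yn+\sum_{t\le\tau}\sum_{j\in J_t}\ \sum_{k\in A_t:\,p_{t,k}\le\theta}\sigma_{t,kj}\Bigr).
\]
A pair $(k,j)$ with $j\in J_t$ and $p_{t,k}>\theta$ creates no loan, so \eqref{eq:cost} gives
\[
\ip{p_t}{\loan_t}\le X_t-\sum_{(y,\theta)}\theta\sum_{j\in J_t}\ \sum_{k\in A_t:\,p_{t,k}>\theta}\sigma_{t,kj}.
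\]
Together with the first inequality in \eqref{eq:cost}, these bounds yield
\[
Z_{\tau,i}\le28B_0-\sum_{(y,\theta)}7\theta yn+\sum_{t\le\tau}\Bigl(5X_t-\gift_{t,i}-\sum_{(y,\theta)}\theta\sum_{j\in J_t}\sum_{k\in A_t}\sigma_{t,kj}\Bigr).
\]
A round with $\gift_{t,i}=5$ contributes at most zero. Let $\mathcal T$ be the set of the other rounds $t\le\tau$, in which $\gift_{t,i}=\sum_j\sigma_{t,ij}$. For $j\in J_t$ we have $\sigma_{t,kj}=y\theta^{1-\beta}w_{t,kj}\Delta_{t,j}^2$. Hence $Z_{\tau,i}\le28B_0+\sum_{(y,\theta)}Z^{y,\theta}$, where
\[
Z^{y,\theta}=\sum_{t\in\mathcal T}\sum_{j\in J_t}\Bigl(5\theta\Delta_{t,j}-y\theta^{1-\beta}(w_{t,ij}+\theta d_{t,j})\Delta_{t,j}^2\Bigr)-7\theta yn.
\]

\paragraph{One budget and one level.} We show that $Z^{y,\theta}\le7\theta^\beta x$. This is trivial if $n=0$. Otherwise, with sums over $t\in\mathcal T$ and $j\in J_t$, put
\[
\mu=\frac{\theta yn}x,\qquad f=\frac1{ny}\sum\Delta_{t,j},\qquad
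U=\frac1n\sum w_{t,ij}\Delta_{t,j}^2,\qquad W=\frac x{n^2y}\sum d_{t,j}\Delta_{t,j}^2.
\]
Then
\begin{equation}\label{eq:group}
Z^{y,\theta}/x=5\mu f-\theta^{-\beta}(\mu U+\mu^2W)-7\mu.
\end{equation}
We claim that $f\le M:=\max\{1,\sqrt{U+W},\sqrt{\theta^\beta/\mu}\}$.

Under assumption (a), the Cauchy--Schwarz inequality gives $f^2\le U+W$. Under assumption (b), take the gaps $\Delta_{t,j}/M\in[0,1]$ for $t\in\mathcal T$ and $j\in J_t$, and zero otherwise. The left side of (O2) is $(U+W)/M^2\le1$. By \eqref{eq:price}, $y\theta^{1-\beta}\sum_{j\in J_t}w_{t,kj}\Delta_{t,j}^2\le1$, so every price is at most $\theta^\beta/(\mu M^2)\le1$. Since there is no obstruction, (O1) fails, which means that $f<M$.

We bound \eqref{eq:group} in each of the three resulting cases.
\begin{itemize}
\item If $f\le1$, it is at most zero.
\item If $f^2\le\theta^\beta/\mu$, it is at most $5\sqrt{\mu\theta^\beta}-7\mu\le\theta^\beta$.
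\item Suppose that $f^2\le U+W$. For $\mu\le1$, it is at most $5\mu f-\theta^{-\beta}(\mu f)^2\le\frac{25}4\theta^\beta$. For $\mu>1$, it is at most $\mu(5f-f^2-7)<0$.
\end{itemize}
Finally, $\sum_\theta\theta^\beta=1/(2^\beta-1)\le\lambda/\ln2$, and there are $K$ budget values. Thus $Z_{\tau,i}\le28B_0+11K\lambda B_i\le22K\lambda B_i$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The second claim follows from the first and Proposition~\ref{prop:basic}(b). For the first, fix a learner that achieves $B$. By averaging, its guarantees also hold for random loss sequences drawn before the game. Suppose that $(i,(A_t),\Delta)$ is an obstruction to $100H_NB$, with prices $a_{t,k}$. Put
\[
\delta=\tfrac1{100},\qquad\zeta=\tfrac1{20},\qquad\bar x=100B_i,\qquad\bar y=100\max_{j\in A_1}B_j.
\]
Then (O1)--(O3) hold with $x=H_N\bar x$ and $y=H_N\bar y$.

\paragraph{Equalizing the gaps.} Sort the totals $\sum_t\Delta_{t,j}$, $j\in A_1$, in decreasing order. By (O1) they sum to at least $nH_N\bar y$. So for some $m$ the $m$th largest is at least $n\bar y/m$. Let $S$ be the set of the first $m$ arms. For $j\in S$ put $\Delta'_{t,j}=\bar y\Delta_{t,j}/\sum_s\Delta_{s,j}$, and put $\Delta'_{t,j}=0$ for $j\notin S$. Then $\Delta'_{t,j}\le\frac mn\Delta_{t,j}$, and $\sum_t\Delta'_{t,j}=\bar y$ for $j\in S$. The new prices satisfy
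\[
a'_{t,k}:=\frac{\bar x}m\sum_jw_{t,kj}(\Delta'_{t,j})^2\le\frac m{nH_N}\,a_{t,k}\le1.
\]
Let $\tau_j$ be the last round with $j\in A_t$, and let $M_j=\sum_{t\le\tau_j}a'_{t,j}$. By (O2),
\begin{equation}\label{eq:cheap}
\sum_ta'_{t,i}\le\bar x,\qquad\frac1m\sum_{j\in S}M_j\le\bar y.
\end{equation}

\paragraph{The environments.} All losses are independent Bernoulli variables. In environment $0$, the mean of $\ell_{t,k}$ is $\frac12+\delta a'_{t,k}$. Environment $j\in S$ is the same up to round $\tau_j$, except that the mean of $\ell_{t,j}$ is lowered by $\zeta\Delta'_{t,j}$. After round $\tau_j$ all its losses are zero. We write $\E^0$ and $\E^j$ for the expectations. The noise has density $R^{-1}\cos^2(\pi\xi/(2R))$ on $[-R,R]$, and it is zero if $R=0$.

\paragraph{Information in one observation.} Consider an arc of weight $s$, with transformed weight $w$, and put $\varrho=R(1-s)$. Let $f_0$ and $f_1$ be the densities of the observation when the loss is $0$ and $1$, with respect to a common measure. Let $h=\|\sqrt{f_1}-\sqrt{f_0}\|_2\le\sqrt2$.

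If $\varrho>0$, then $\sqrt{f_0}$ is absolutely continuous, its derivative has $L^2$ norm $\pi/(2\varrho)$, and $\sqrt{f_1}$ is its translate by $s$. So $h\varrho\le\pi s/2$, which also holds for $\varrho=0$. Hence $h(s+\varrho)\le3s$. Since $h=0$ when $s=0$, we have $h^2\le9w$ in all cases.

For two Bernoulli means $\omega,\omega'\in[\frac14,\frac34]$, the Kullback--Leibler divergence between the laws of the observation is at most their $\chi^2$ divergence. This is at most
\[
4(\omega-\omega')^2\int\frac{(f_1-f_0)^2}{f_0+f_1}\le8(\omega-\omega')^2h^2\le72\,w\,(\omega-\omega')^2.
\]
Put $Y_j=\E^0\sum_tw_{t,I_tj}(\Delta'_{t,j})^2$. By the chain rule and Pinsker's inequality, the laws of the first $\tau_j$ rounds in environments $0$ and $j$ are within total variation distance $6\zeta\sqrt{Y_j}$.

\paragraph{The budget of arm $i$ limits the information.} In environment $0$, the regret against $i$ equals $\delta\frac{\bar x}m\sum_{j\in S}Y_j-\delta\sum_ta'_{t,i}$. It is at most $B_i=\delta\bar x$. By \eqref{eq:cheap}, $\frac1m\sum_jY_j\le2$. So the average over $j\in S$ of the total variation distances is at most $9\zeta$.

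\paragraph{The other budgets require more.} Let $F_j=\sum_t\Delta'_{t,j}\mathbf 1\{I_t=j\}\in[0,\bar y]$. It depends only on the first $\tau_j$ rounds. Since $w_{t,jj}=1$, we have $M_j\ge\frac{\bar x}m\sum_t(\Delta'_{t,j})^2$. So \eqref{eq:cheap} gives $\sum_{t,j}(\Delta'_{t,j})^2\le m^2\bar y/\bar x$. By Cauchy--Schwarz and $\bar x,\bar y\ge100\sqrt T$, every sequence of plays satisfies
\[
\frac1m\sum_{j\in S}F_j=\frac1m\sum_t\Delta'_{t,I_t}\le\sqrt{T\bar y/\bar x}\le\delta\bar y.
\]
Changing measure gives $\frac1m\sum_j\E^jF_j\le(\delta+9\zeta)\bar y$.

In environment $j$, the regret against arm $j$ is at least $\zeta(\bar y-\E^jF_j)-\delta M_j$, and it is at most $B_j\le\delta\bar y$. Averaging over $j\in S$ and using \eqref{eq:cheap}, we obtain
\[
2\delta\ge\zeta(1-\delta-9\zeta).
\]
The left side is $0.02$ and the right side is $0.027$, a contradiction.\qed

\section{Proofs of Propositions~\ref{prop:basic}--\ref{prop:four}}\label{app:props}

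We use that the left side of (O2) equals
\begin{equation}\label{eq:energy}
\frac1{n^2y^2}\sum_t\sum_{j\in A_t}\bigl(ny^2w_{t,ij}+xy\,d_{t,j}\bigr)\Delta_{t,j}^2.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
(a) The load is nonincreasing in the budgets. If lowering the budgets turns $(x,y)$ into $(x',y')$, then an obstruction remains one after its gaps are multiplied by $y'/y$, as \eqref{eq:energy} shows. A chain on an interval extends to all rounds by repeating its first set before the interval and using the empty set after it. Gaps extend by zero.

(b) Given an obstruction, (O1), Cauchy--Schwarz and \eqref{eq:energy} give $\Gamma(B)\ge1$. Conversely, suppose that $\Gamma(B)\ge1$. Take a maximizing arm and chain, and for $j\in A_t$ set
\[
\Delta_{t,j}=\frac{ny}{\Gamma(B)\,(ny^2w_{t,ij}+xy\,d_{t,j})}.
\]
Then (O1) holds with equality, and \eqref{eq:energy} equals $1/\Gamma(B)\le1$. Since $d_{t,j}\ge1$, we have $\Delta_{t,j}\le n/x\le1$ and $a_{t,k}\le n^2/x\le1$.
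\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Fix an arm $i$, a chain and a round. The arms of $A_t$ that $i$ observes contribute at most $1/y^2\le\Phi(B)/T$ to the load. The Caro--Wei bound states that an undirected graph has an independent set of size at least $\sum_j1/(1+\deg j)$. So the other arms of $A_t$ contribute at most $|S|/(xy)$, for some independent set $S$ among them. As $S\cup\{i\}$ is independent, this is at most $\Phi(B)/T$. Hence $\Gamma(B)\le2\Phi(B)$.

Conversely, let $S$ be independent and $i\in S$. The constant chain $\{i\}$ gives $T/B_i^2\le2\Gamma(B)$. Sort $S\setminus\{i\}$ by increasing budget, and let $j$ be its $m$th arm. The constant chain formed by the first $m$ arms gives $T/(B_iB_j)\le\Gamma(B)/m$. Summing these bounds completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
Let $T'=\lfloor T^{3/4}\rfloor\ge N$. In each of the first $T'$ rounds, one arm, the hub, observes all arms, and every other arm observes only itself. The later graphs are complete. The family consists of all choices of the $T'$ hubs.

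Set all budgets to $r=2\sqrt T$, and consider gaps that satisfy (O2) and (O3). In a round with a hub, (O3) and Cauchy--Schwarz give $\frac1n\sum_j\Delta_{t,j}\le r^{-1/2}$. In the later rounds $d_{t,j}=|A_t|$, so by \eqref{eq:energy} and Cauchy--Schwarz they contribute at most $\sqrt T$ to $\frac1n\sum_{t,j}\Delta_{t,j}$. The total is at most $T'r^{-1/2}+\sqrt T<r$, so (O1) fails. Theorem~\ref{thm:upper} gives the upper bound.

Against an uninformed learner, draw the hubs independently and uniformly. It then sees at most two losses per round in expectation during the first $T'$ rounds. In these rounds let the losses be fair coin flips, except that a uniformly chosen arm has mean $\frac12-\zeta$, where $\zeta=\frac1{10}\sqrt{N/T'}$. Let all later losses be zero. Averaged over the chosen arm, the Kullback--Leibler divergence from the environment with only fair coins is at most $6\zeta^2\cdot2T'/N=0.12$. So the average total variation distance is at most $\frac14$. The average regret is therefore at least $\zeta T'(1-\frac1N-\frac14)\ge\sqrt{NT'}/40$, which is of the stated order.
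\end{proof}

\end{document}
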